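# Prophet Inequalities for Discounted Rewards from an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of one of $n$ i.i.d. rewards under known discount weights when the base distribution is unknown. Suppose first that the weights are nonincreasing and that no suffix has a longer effective horizon than the whole sequence. This covers geometric discounting and equal-length phases with a common discount factor. We show that the optimal competitive ratio over all policies is then exactly $V/B$, where $B$ is the sum of the weights and $V$ is given by a scalar recursion. For every nonincreasing profile and every number $m\le n$ of advance samples, we determine the optimal ratio up to universal constants by an explicit formula. For arbitrary, possibly non-monotone weights and no samples, the worst-case optimal ratio is $(1+o(1))/\ln n$. The finite-horizon results without samples also hold for adversarial values in random order and for weighted bipartite matching. This closes, with the leading constant, the gap for the discounted secretary problem left by Babaioff, Dinitz, Gupta, Immorlica and Talwar (2009).

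## 1 Introduction

A prophet inequality compares a gambler, who must accept or discard each reward on arrival, with a prophet who takes the largest. For independent rewards with known distributions, the gambler can secure half of the prophet's expectation [16]. For i.i.d. rewards from an unknown distribution, the optimal guarantee over all horizons is $1/e$ [6].

Kim and Perchet [10] study rewards $X_t=w_tY_t$, where the $Y_t$ are i.i.d. and the weights $w_t$ are known and nonincreasing. They calibrate a single quantile to the *effective horizon* $B=\sum_t w_t$ and prove that this is asymptotically the best single quantile in their canonical phase model. The acceptance probability depends only on the weights, but converting it to a threshold requires the distribution.

We ask what remains possible without that knowledge. The gambler must now learn from the early observations, which are the most valuable ones. This is the i.i.d. form of the discounted secretary problem of Babaioff et al. [3], who placed the worst-case ratio between $\Omega(1/\log n)$ and $O(\log\log n/\log n)$. Their bounds do not say what can be achieved for a given profile.

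Two obstacles govern the answer. The first is a rare large reward that looks like any other record, as in [6]. The second is that the gambler cannot tell whether the best value seen so far is the largest one possible, even after it has appeared many times. We construct a random base distribution under which this event is exactly independent of all observed comparisons and ties.

Our contributions are as follows.

- **The exact optimal ratio for a broad class of profiles.** If the weights are nonincreasing and no suffix has a longer effective horizon than the whole sequence, the optimal ratio is exactly $V/B$ for every $n$ (Theorem 4). This solves the canonical and geometric models of [10] with an unknown distribution (Corollaries 5 and 10). In the geometric model, the limit $1/2$ for a known distribution becomes approximately $0.2815$.

- **A characterization for all nonincreasing profiles.** With $m\le n$ advance samples, the optimal ratio is within universal constants of $1/K_m$, for an explicit sum $K_m$ (Theorem 6). For $w_t=t^{-a}$ with $0<a\le1$ and no samples, its reciprocal is $a\ln n+O(1)$ (Proposition 7).

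- **Sharp worst cases without samples.** Over all weight sequences of length $n$, monotone or not, the worst optimal ratio is $(1+o(1))/\ln n$ (Theorem 8). Over nonincreasing profiles with at most $S$ phases, its infimum is exactly the $S$-th iterate of $x\mapsto xe^{-x}$ started at $1$ (Theorem 9).

## 2 Related Work

**Discounted prophet inequalities.** For a known distribution and geometric discount factor $\gamma$, Boshuizen [4] obtained the sharp ratio $1/(1+\gamma)$. Kim and Perchet [10] treat finitely many phases. Our Lemma 2 is the convexity half of their effective-horizon comparison.

**Unknown distributions.** Correa, Dütting, Fischer and Schewior [6] proved the undiscounted $1/e$ bound using Ramsey's theorem, a method that goes back to Moran, Snir and Manber [11]. We use their method, keeping track of ties, together with the stick-breaking construction of regenerative compositions [8]. Our policy with samples calls the rule of Rubinstein, Wang and Weinberg [15].

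**Random horizons.** Aging conditions like ours appear in prophet inequalities with a random horizon and a known distribution [2, 7]. Harmonic bounds are classical for the probability that a rank-based rule picks the best of an unknown number of candidates [1, 12]; see also [19]. Our objective is expected value, and our upper bounds allow policies to use numerical values.

**Discounted secretary problems.** The closest work is [3]. The recursion defining $V$ is the classical one for best choice with discounts or a random deadline [13, 14, 17]. What is new is that it yields the minimax competitive ratio. Our algorithm combines the linear constraints of Buchbinder, Jain and Singh [5] with the matching analysis of Kesselheim, Radke, Tönnis and Vöcking [9].

## 3 Problem Statement

A *profile* is a sequence $1=w_1\ge\dots\ge w_n>0$. A *phase* is a maximal interval on which it is constant. Put
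$$w_{n+1}=0,\qquad d_t=w_t-w_{t+1},\qquad B_T=\sum_{t\le T}w_t,\qquad B=B_n,\qquad H_n=\sum_{t\le n}\frac1t .$$
Summation by parts gives $\sum_t d_t\min(t,T)=B_T$.

**Stopping rule.** The base rewards $Y_1,\dots,Y_n\ge0$ are i.i.d. from a distribution $D$ with finite positive mean. A policy knows $w$, does not know $D$, and may randomize. It first receives $m\in\{0,\dots,n\}$ further independent samples from $D$. It then observes $Y_1,Y_2,\dots$ and earns $w_tY_t$ by stopping at time $t$, or zero if it never stops.

**Prophet benchmark and competitive ratio.** Let $\mathrm{ALG}$ be the policy's expected reward and let $\mathrm{OPT}=\mathbb E\max_t w_tY_t$. Define
$$\rho_m(w)=\sup_{\text{policies}}\ \inf_D\frac{\mathrm{ALG}}{\mathrm{OPT}},\qquad \rho(w)=\rho_0(w).$$

**Random order and matching.** In the discounted secretary problem, an adversary chooses $n$ nonnegative values, which arrive in uniformly random order. In the matching version, $n$ online vertices arrive in uniformly random order and reveal nonnegative edge values to a set of offline vertices. An edge matched at time $t$ earns $w_t$ times its value, and the prophet takes the best discounted matching. Neither model has samples.

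Call the two optimal ratios $\rho^{\rm ro}$ and $\rho^{\rm mat}$. The secretary problem is matching with one offline vertex, and an i.i.d. sequence is in random order given its multiset of values. Therefore
$$\rho^{\rm mat}(w)\le\rho^{\rm ro}(w)\le\rho(w).\tag{1}$$
Without samples, we prove upper bounds for $\rho$ and lower bounds for $\rho^{\rm mat}$.

## 4 Fundamental Limits for an Unknown Distribution

Define
$$v_n=0,\qquad v_{t-1}=v_t+\Big(w_t-\frac{v_t}{t}\Big)_+,\qquad V=v_0.\tag{2}$$
For a finite nonzero measure $\mu$ on $(0,1]$, define
$$\psi(t)=\int\big(1-(1-q)^t\big)\,\mu(dq).$$

**Theorem 1.** *Every profile satisfies $\rho(w)\le V/B$. Moreover, for every $\mu$ as above,*
$$\rho(w)\le\frac{\max_t w_t\psi(t)}{\sum_t d_t\psi(t)},\qquad
\rho_m(w)\le\frac{B_m\psi(1)+2\max_t w_t\psi(t)}{\sum_t d_t\psi(t)}.\tag{3}$$

*Proof sketch.* Build $D$ from the top down, giving each atom an independent random fraction of the remaining mass. Ramsey's theorem provides atom values on which the policy essentially uses only comparisons, and among which only the top value matters. Deleting the top atom leaves the law of all comparisons unchanged, so comparisons cannot reveal whether that atom has appeared. The full proof is in Appendix A.1. ∎

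The next two sections show that the first bound is exact for a broad class of profiles, and that (3) is always tight up to a constant for a suitable $\mu$.

## 5 Comparison Algorithm

### 5.1 Bounding the Expected Maximum

Let $M_t$ be the expected undiscounted value of the best matching on the first $t$ arrivals. In the single-choice problem, $M_t=\mathbb E\max_{i\le t}Y_i$.

**Lemma 2.** *The sequence $M_0=0,M_1,\dots,M_n$ is nondecreasing and concave, and $\mathrm{OPT}\le\sum_t d_tM_t$.*

*Proof.* The value of the best matching is a monotone submodular function of the set of online vertices [18]. Its expected marginal gains along a random order are therefore nonnegative and nonincreasing. Since $w_i=\sum_{t\ge i}d_t$, the discounted value of any matching is the sum over $t$ of $d_t$ times its undiscounted value on the first $t$ arrivals. Taking expectations gives the bound. ∎

In particular, $M_t/t$ is nonincreasing. Like every nondecreasing concave sequence starting at zero, $M$ is a nonnegative combination of the sequences $t\mapsto\min(t,T)$, $1\le T\le n$.

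### 5.2 Algorithm

A *schedule* is an array $b_{t,j}\ge0$, $1\le j\le t\le n$, satisfying
$$\sum_j b_{t,j}\le s_t:=1-\sum_{i<t}\sum_j\frac{b_{i,j}}j\qquad\text{for all }t.\tag{4}$$

> **Algorithm 1.** At time $t$:
> 1. Choose a size $j$ with probability $b_{t,j}/s_t$, where $0/0=0$. With the remaining probability, skip this arrival.
> 2. Compute the best undiscounted matching on the new vertex together with a uniformly random set of $j-1$ earlier vertices.
> 3. Propose the new vertex's edge in this matching, if it has one. Take the edge if its offline endpoint is free.

Ties are broken using independent uniform labels attached to the vertices, so the computed matching does not depend on arrival order.

**Lemma 3.** *For arbitrary nonnegative weights, Algorithm 1 earns at least $\sum_{t,j}b_{t,j}w_tM_j/j$.*

The proof is in Appendix A.2. Except in Theorem 8, we use only $j=t$ and write $b_t=b_{t,t}$. In the single-choice problem, such a *record schedule* accepts only values that are the best so far.

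The suffix starting at time $i$, rescaled to have first weight one, has effective horizon $\sum_{t\ge i}w_t/w_i$. Call a profile *NBUE* if
$$\sum_{t\ge i}w_t\le B\,w_i\qquad\text{for all }i.\tag{5}$$
This is the condition "new better than used in expectation" of reliability theory. It holds whenever $w_{i+t-1}\le w_iw_t$ for all $i,t$, as one sees by summing over $t$. It therefore holds for all log-concave profiles and for the canonical profile $w_t=\gamma^{\lfloor(t-1)/\ell\rfloor}$, $n=S\ell$, of [10].

**Theorem 4.** *For every $n$ and every NBUE profile,*
$$\rho^{\rm mat}(w)=\rho^{\rm ro}(w)=\rho(w)=\frac VB\ \ge\ \frac14 .$$
*In the single-choice problem, it is optimal to accept the first record of the base rewards that occurs at a time $t$ with $tw_t\ge v_t$.*

*Proof sketch.* By Lemmas 2 and 3, it suffices to check the guarantee for $M_t=\min(t,T)$. Optimality in (2) and condition (5) together imply that the rule's final run of acceptance times has weighted mean at most $B$. Jensen's inequality then handles small $T$. For large $T$, truncation removes $B-B_T$ from the prophet's bound and at most a quarter of that from the gambler's. The full proof is in Appendix A.3. ∎

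**Corollary 5.** *Fix $S$ and $0<\gamma\le1$. Let $z_S=0$ and*
$$z_{s-1}=\max_{s-1\le r\le s}\ r\Big(\gamma^{s-1}\ln\frac sr+\frac{z_s}s\Big),$$
*where the expression is zero at $r=0$. For the canonical profile, $\rho(w)\to z_0/\sum_{s=1}^S\gamma^{s-1}$ as $\ell\to\infty$.*

The proof is in Appendix A.4.

## 6 General Profiles and Samples

For a profile $w$ and $0\le m\le n$, define
$$R_t=\max\Big\{B_m,\ \max_{i\le t}iw_i\Big\},\qquad K_m=\sum_{t=1}^n\frac{t\,(w_t-w_{t+1})}{R_t}.$$
Since $R_t\le B$, we have $K_m\ge1$.

**Theorem 6.** *Every nonincreasing profile satisfies*
$$\frac1{eK_0}\le\rho^{\rm mat}(w)\le\rho(w)\le\frac{2e}{(e-1)K_0}.$$
*In the i.i.d. single-choice problem with $1\le m\le n$ samples,*
$$\frac1{(e+2)K_m}\le\rho_m(w)\le\frac{6e}{(e-1)K_m}.$$

*Proof sketch.* Without samples, the policy runs the classical secretary rule up to a random deadline. For the upper bound, we choose $\mu$ so that $\psi(t)$ is comparable to $t/R_t$. The full proof is in Appendix A.5. ∎

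For example, let $m\ge1$. The profile $w_t=1/t$ has $K_m=H_n/H_m$, so a constant ratio requires $n^{\Omega(1)}$ samples although $B=H_n$. For $w_t=t^{-a}$ with fixed $0<a<1$, we have $R_t=\Theta(\max(m,t)^{1-a})$. Hence $K_m=\Theta(1+\ln(n/m))$, and a constant ratio requires $\Omega(n)$ samples.

For these profiles, (3) is asymptotically exact.

**Proposition 7.** *If $w_t=t^{-a}$ with $0<a\le1$, then*
$$a\ln n\le\frac1{\rho(w)}\le\frac1{\rho^{\rm mat}(w)}\le a\ln n+1+e.$$

The proof is in Appendix A.6. It also shows that the formula of Theorem 4 can fail by an unbounded factor without (5).

## 7 The Logarithmic Barrier Beyond Monotone Discounts

Babaioff et al. allow arbitrary nonnegative weights. The next theorem shows that, to leading order, the harmonic profile is the hardest of them all.

**Theorem 8.** *For every nonzero sequence of $n$ nonnegative weights, not necessarily monotone,*
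$$\rho^{\rm mat}(w)\ge\frac1{H_n+2\sqrt{H_n}+2}.$$
*For $w_t=1/t$, all three ratios in (1) equal $1/H_n$. Thus the worst-case optimal ratio in each model is $(1+o(1))/\ln n$.*

*Proof sketch.* The harmonic bound is a short consequence of $\rho\le V/B$. For the algorithm, observe that among the $k$ positions of largest weight, some position occurs at time $k$ or later. A comparison of size almost $k$ can be made at such a position without overloading any one position. The full proof is in Appendix A.7. ∎

For a given number of phases, the worst case can be found exactly. Let $\theta_0=1$ and $\theta_{j+1}=\theta_je^{-\theta_j}$.

**Theorem 9.** *For each $S\ge1$ and each ratio in (1), the infimum over all $n$ and all nonincreasing profiles with at most $S$ phases equals $\theta_S$. Moreover, $1/\theta_S=S+\frac12\ln S+O(1)$.*

The proof is in Appendix A.8. One phase gives $1/e$, and two phases give $e^{-1-1/e}$.

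## 8 Infinite-Horizon Geometric Discounting

**Corollary 10.** *For an infinite i.i.d. sequence from an unknown distribution, with no samples and $w_t=\gamma^{t-1}$, $0<\gamma<1$, the optimal ratio is*
$$(1-\gamma)\max\Big\{1,\ \max_{c\in\mathbb N}\ c\sum_{j\ge c}\frac{\gamma^j}j\Big\}.$$
*As $\gamma\uparrow1$, it tends to $\max_{x>0}xE_1(x)\approx0.2815$, where $E_1(x)=\int_x^\infty e^{-u}\,du/u$.*

The proof is in Appendix A.9. The corresponding limit for a known distribution is $1/2$ [4].

## 9 Conclusion

With an unknown distribution, the optimal ratio is exactly $V/B$ on NBUE profiles without samples. It is of order $1/K_m$ on all nonincreasing profiles with $m$ samples. We have not found its exact value for every nonincreasing profile. For non-monotone weights, we determined the asymptotic worst case, and a characterization for each individual sequence remains open.

## A Appendix

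### A.1 Proof of Theorem 1: Upper bounds

The bounds are invariant under scaling $\mu$, so assume it is a probability measure. Number the draws $1,\dots,m+n$, samples first. Describe a policy by the probabilities $\pi_t(y_1,\dots,y_{m+t})$ that it stops at time $t$, so that $\sum_t\pi_t\le1$. The *pattern* of a vector is the weak order of its coordinates. A *pattern policy* is one whose $\pi_t$ depend only on patterns.

**Step 1: Ramsey's theorem.** Fix a policy and $\varepsilon\in(0,1)$. A $k$-element set of numbers and a pattern with $k$ classes determine a unique vector. Color each $k$-subset of $\{\varepsilon^{-i}:i\ge1\}$ by the list of integers $\lfloor\pi_t(y)/\varepsilon\rfloor$, over all $t$ and all patterns of length $m+t$ with $k$ classes. There are finitely many colors.

Apply the infinite Ramsey theorem successively for $k=1,\dots,m+n$. This gives an infinite set $\mathcal X$ on which $\tilde\pi_t=\varepsilon\lfloor\pi_t/\varepsilon\rfloor$ depends only on the pattern. Every pattern occurs in $\mathcal X$, so $\tilde\pi$ defines a pattern policy.

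**Step 2: A random distribution.** Draw $q_1,q_2,\dots$ independently from $\mu$. Given these, draw i.i.d. labels $J_i$ with
$$\mathbb P(J_i=j\mid q)=q_j\prod_{l<j}(1-q_l).$$
These probabilities sum to one almost surely. Smaller labels are better. Let $\Pi_k$ be the pattern of $(-J_1,\dots,-J_k)$, and let $F_k$ be the event that one of these labels is $1$. Then $\mathbb P(F_k)=\psi(k)$.

For every vector $\mathbf j$ of $k$ positive integers, independence of the $q_l$ gives
$$\mathbb P\big((J_1,\dots,J_k)=\mathbf j+\mathbf 1\big)=\mathbb E[(1-q_1)^k]\ \mathbb P\big((J_1,\dots,J_k)=\mathbf j\big).$$
Adding $\mathbf 1$ preserves patterns. Summing over all $\mathbf j$ with a given pattern shows that
$$F_k\text{ is independent of }\Pi_k.\tag{6}$$

**Step 3: Reduction to pattern policies.** Choose $N\ge2$ with $\mathbb P(\max_{i\le m+n}J_i>N)\le\varepsilon$. Choose $x_1>\dots>x_N$ in $\mathcal X$, and give draw $i$ the value $x_{\min(J_i,N)}$. Conditional on $q$, this is an i.i.d. instance. Averaged over $q$, the prophet earns at least $x_1\sum_td_t\psi(t)$, by taking the first selectable draw with label $1$.

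Define
$$U=\sup_\tau\sum_tw_t\,\mathbb P(\tau=t,\ J_{m+t}=1),$$
where $\tau$ ranges over pattern policies applied to the labels. The original policy earns on average at most $x_1(U+(n+2)\varepsilon)$. Indeed, the event $\max_iJ_i>N$ contributes at most $\varepsilon x_1$, values below $x_1$ contribute at most $\varepsilon x_1$, and rounding $\pi$ to $\tilde\pi$ costs at most $n\varepsilon x_1$.

A guarantee for every $D$ also holds on average. Letting $\varepsilon\to0$ gives
$$\rho_m(w)\sum_td_t\psi(t)\le U.\tag{7}$$

**Step 4: Proof of (3).** By (6),
$$\mathbb P(\tau=t,J_{m+t}=1)\le\mathbb P(\tau=t,F_{m+t})=\mathbb P(\tau=t)\,\psi(m+t).$$
For $m=0$, this gives $U\le\max_tw_t\psi(t)$. For general $m$, bound the probability by $\mathbb P(J_{m+t}=1)=\psi(1)$ when $t\le m$. When $t>m$, use $\psi(m+t)\le\psi(2t)\le2\psi(t)$. Now (3) follows from (7).

**Step 5: The value of record schedules.** A record schedule has $s_{t+1}=s_t-b_t/t$, so
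$$b_tw_t+s_{t+1}v_t=s_tv_t+b_t(w_t-v_t/t)\le s_tv_{t-1}.\tag{8}$$
Summing gives $\sum_tb_tw_t\le V$. Equality holds at every step for the schedule $b_t^*=s_t\mathbf 1\{tw_t\ge v_t\}$.

**Step 6: Proof that $\rho\le V/B$.** Take $m=0$ and $\mu=\delta_q$. Let $G_t$ be the event that the first $t$ labels are distinct and the last is the best. For a pattern policy $\tau$, put $b_t=t\,\mathbb P(\tau=t,G_t)$.

All strict patterns of length $t$ are equally likely, so $\mathbb P(G_t\mid\Pi_{t-1})\le1/t$. Hence
$$b_t\le\mathbb P(\tau\ge t)\le1-\sum_{i<t}b_i/i,$$
and $b$ is a record schedule.

Each label has probability at most $q$, so a tie occurs with probability at most $n^2q$. If $J_t=1$, then $F_t$ holds, and either $G_t$ holds or $\Pi_t$ contains a tie. Using (6) and $\psi(t)\le qt$,
$$\mathbb P(\tau=t,J_t=1)\le qt\,(b_t/t+n^2q).$$
Thus $U\le qV+n^4q^2$. Also $\sum_td_t\psi(t)=qB+O(q^2)$. Let $q\to0$ in (7). ∎

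### A.2 Proof of Lemma 3: Implementing schedules

Condition on the tie-breaking labels. We claim that, given the set of the first $t$ arrivals, each offline vertex is free after time $t$ with probability at least $s_{t+1}$. This is clear for $t=0$.

Fix the set of the first $t$ arrivals. Given also which of them is last, the earlier ones are in uniformly random order. The proposal at time $t$ depends only on this set, its last element and fresh randomness. So, conditional on the proposal, each offline vertex is free before time $t$ with probability at least $s_t$, by induction.

In a comparison of size $j$, the new vertex is a uniform member of a uniform $j$-subset. It therefore proposes to a given offline vertex with probability at most $1/j$. That vertex remains free with probability at least $s_t-\sum_jb_{t,j}/j=s_{t+1}$, proving the claim.

Unconditionally, a proposal of size $j$ has expected value $M_j/j$. Size $j$ is chosen with probability $b_{t,j}/s_t$, and the proposal succeeds with conditional probability at least $s_t$. Summing proves the lemma. ∎

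**Continuous schedules.** Suppose $\beta\ge0$ satisfies
$$\beta(u)\le1-\int_0^u\beta(x)\,\frac{dx}x\qquad(u>0).\tag{9}$$
Then $b_t=\int_{t-1}^t\beta$ is a record schedule, because $b_i/i\le\int_{i-1}^i\beta(x)\,dx/x$.

In particular, $\beta(u)=(r/u)\mathbf 1\{r<u\le T\}$ satisfies (9) for $0<r<T\le\infty$. For an integer $T\le n$ and $r=T/e$, we obtain the *secretary schedule with deadline $T$*. It has $\sum_{t\le T}b_t=T/e$, so it earns at least
$$w_TM_T/e.\tag{10}$$

### A.3 Proof of Theorem 4: The exact ratio

**Step 1: $V\ge B/4$.** Put $w(u)=w_{\lceil u\rceil}$ on $(0,n]$ and zero afterwards, and let $W(u)=\int_u^\infty w$. By (5), $W\le Bw=-BW'$ almost everywhere. Hence $W(u)\le W(r)e^{-(u-r)/B}$ for $u\ge r$. Also $W(r)\ge B-r$.

Apply (8) to the schedule from $\beta(u)=(r/u)\mathbf 1\{u>r\}$, with $r=B/3$. Integration by parts gives
$$\begin{aligned}
V&\ge\int_r^\infty\frac ru\,w(u)\,du=W(r)-\int_r^\infty\frac r{u^2}W(u)\,du\\
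&\ge W(r)\Big(1-\int_r^\infty\frac r{u^2}e^{-(u-r)/B}du\Big)
=W(r)\,\frac rB\,e^{r/B}E_1(r/B)\ \ge\ \frac{2B}9e^{1/3}E_1(1/3).
\end{aligned}$$
The standard series for $E_1$ gives $E_1(1/3)\ge-0.5773+\ln3+\frac13-\frac1{36}>0.82$. Since $e^{1/3}>1.39$, we get $V>B/4$.

**Step 2: Reduction.** Use the schedule $b^*$ from (8), and let $p_t=b_t^*w_t/V$. This is a probability distribution. By Lemmas 2 and 3 and the decomposition of $M$, the guarantee $V/B$ follows once we prove
$$\sum_tp_t\min(1,T/t)\ge B_T/B\qquad(1\le T\le n).\tag{11}$$
If $v_1\le1$, then $p_1=1$ and (11) is immediate. Otherwise, let $\kappa$ be the last index with $\kappa w_\kappa<v_\kappa$. Then $1\le\kappa<n$ and $s:=s_{\kappa+1}\in(0,1]$.

**Step 3: The final run has mean at most $B$.** For $t>\kappa$, we have $b_t^*=s\kappa/(t-1)$. Equality in (8) gives $\sum_{t>\kappa}b_t^*w_t=sv_\kappa$, so
$$Z:=\sum_{t>\kappa}\frac{w_t}{t-1}=\frac{v_\kappa}\kappa>w_\kappa .$$
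The mean of $p$ conditional on $t>\kappa$ is therefore
$$\bar t=1+\frac1Z\sum_{t>\kappa}w_t\le\frac1{w_\kappa}\sum_{t\ge\kappa}w_t\le B,$$
by (5). In particular, $\kappa<B$.

**Step 4: The case $T\le\kappa$.** For $t\le\kappa$, both $t$ and $T$ are below $B$, so $\min(1,T/t)\ge T/B$. Conditional on $t>\kappa$, Jensen's inequality bounds the mean of $T/t$ below by $T/\bar t\ge T/B$. Since $T\ge B_T$, (11) follows.

**Step 5: The case $T>\kappa$.** For $t>T$, we have $\kappa(t-T)\le(T-1)(t-T)\le(t-1)^2/4$. Using Step 1,
$$1-\sum_tp_t\min(1,T/t)=\frac1V\sum_{t>T}\frac{s\kappa(t-T)}{t(t-1)}w_t\le\frac{B-B_T}{4V}\le1-\frac{B_T}B .$$
This proves (11). Theorem 1 and (1) complete the proof. ∎

### A.4 Proof of Corollary 5: Equal-length phases

Suppose $w_t=\omega$ for $T'<t\le T$. Write (2) as $v_{t-1}=\max\{v_t,\ \omega+(1-1/t)v_t\}$. Since $v_t$ is nonincreasing, the times with $t\omega\ge v_t$ form a final segment $(c,T]$ of this interval. Unrolling the recursion gives
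$$v_{T'}=\max_{T'\le c\le T}\Big\{c\,\omega\sum_{t=c}^{T-1}\frac1t+\frac cTv_T\Big\},$$
where $c$ is an integer and the term for $c=0$ is $\omega$. Comparing the sum with an integral,
$$0\le v_{T'}-\max_{T'\le c\le T}\Big\{c\,\omega\ln\frac Tc+\frac cTv_T\Big\}\le\omega,\tag{12}$$
where the term for $c=0$ is now zero.

Backward induction gives $v_{s\ell}/\ell\to z_s$ for the canonical profile. Since $B=\ell\sum_s\gamma^{s-1}$, the claim follows from Theorem 4. ∎

### A.5 Proof of Theorem 6: General profiles

**Lower bound without samples.** For each $t$, choose $T(t)\le t$ with $T(t)w_{T(t)}=R_t$. Since $M_t/t$ is nonincreasing,
$$M_t\le\frac t{R_t}\,w_{T(t)}M_{T(t)}.\tag{13}$$
Draw $t$ with probability $td_t/(R_tK_0)$ and run the secretary schedule with deadline $T(t)$. By (10), (13) and Lemma 2, this earns at least $\mathrm{OPT}/(eK_0)$.

**Lower bound with samples.** We use the following result of [15]. Given one independent sample of each of finitely many independent nonnegative rewards, accepting the first reward above the largest sample, with random tie-breaking, earns at least half the expected maximum.

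Multiplying our $i$-th sample by $w_i$ thus gives a *sample rule* that earns at least $P/2$, where $P=\mathbb E\max_{i\le m}w_iY_i$. As in Lemma 2,
$$\mathrm{OPT}\le P+\sum_{t>m}d_tM_t .$$
With random tie-breaking, the position of the largest of $Y_1,\dots,Y_m$ is uniform and independent of its value. Hence $P\ge B_mM_m/m$.

For each $t>m$, some policy earns at least $R_tM_t/(et)$. If $R_t=B_m$, the sample rule does so, because $P\ge B_mM_t/t$. Otherwise a secretary schedule does so, by (13).

Give this policy weight $etd_t/R_t$, and give the sample rule an additional weight $2$. The weighted rewards sum to at least $\mathrm{OPT}$. The weights sum to at most $2+eK_m\le(e+2)K_m$. Normalizing them gives the required randomized policy.

**Upper bound.** Let $g(0)=0$ and $g(t)=t/R_t$. Since $R_t\le R_{t+1}\le\frac{t+1}tR_t$, the function $g$ is nondecreasing and $g(t)/t$ is nonincreasing. Thus $g(t)\le g(i)(1+t/i)$ for all $t$ and all $i\ge1$.

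The least concave majorant $h$ of $g$ on $\{0,\dots,n\}$ therefore satisfies $g\le h\le2g$. It is nondecreasing and starts at zero, so $h(t)=\sum_{T=1}^n\lambda_T\min(t/T,1)$ with $\lambda_T\ge0$. Take $\mu=\sum_T\lambda_T\delta_{1/T}$. The inequalities
$$(1-1/e)\min(t/T,1)\le1-(1-1/T)^t\le\min(t/T,1)$$
give $(1-1/e)g\le\psi\le2g$ on $\{1,\dots,n\}$. Consequently,
$$\sum_td_t\psi(t)\ge(1-1/e)K_m,\qquad w_t\psi(t)\le2,\qquad B_m\psi(1)\le2 .$$
Substitute these in (3). ∎

### A.6 Proof of Proposition 7: Power laws

Let $y_t=a\ln(1+1/t)\le1/t$ and
$$L=\sum_t\frac{d_t}{w_t}=1+\sum_{t<n}(1-e^{-y_t}).$$
From $y-y^2/2\le1-e^{-y}\le y$ and $\sum_t t^{-2}<2$, we get $a\ln n\le L\le1+a\ln n$.

For $a<1$, the function $t^a$ is a constant multiple of $\int_0^\infty(1-e^{-xt})x^{-1-a}dx$. Restrict the integral to $x\ge\delta$ and substitute $q=1-e^{-x}$ to obtain an admissible $\psi$. Letting $\delta\to0$ in (3) gives $\rho\le1/L$. For $a=1$, use $\mu=\delta_q/q$ and let $q\to0$.

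Conversely, put $b_t=td_t/(Lw_t)$ for $t<n$ and $b_n=0$. Then $b_t\le1/L\le s_t$, so this is a schedule. It earns at least $L^{-1}\sum_{t<n}d_tM_t$. The secretary schedule with deadline $n$ earns at least $d_nM_n/e$. Mixing the two in proportions $L:e$ gives ratio $1/(L+e)$.

Finally, for $a<1$, the secretary schedule shows that $V\ge n^{1-a}/e$, while $B\le n^{1-a}/(1-a)$. Thus $V/B\ge(1-a)/e$, although $\rho\to0$. ∎

### A.7 Proof of Theorem 8: Arbitrary weights

Sort the positions by weight, obtaining $w_1^*\ge\dots\ge w_n^*\ge w_{n+1}^*=0$. The $k$ heaviest positions hold a uniformly random set of $k$ vertices. The proof of Lemma 2 therefore gives
$$\mathrm{OPT}\le\sum_k(w_k^*-w_{k+1}^*)M_k=\sum_kw_k^*(M_k-M_{k-1})\le\sum_kw_k^*\frac{M_k}k.\tag{14}$$

Let $A=1+\lceil\sqrt{H_n}\rceil$ and $j_k=k-\lfloor(k-1)/A\rfloor$, so that $k(A-1)/A\le j_k\le k$. For $k=1,\dots,n$ in turn, let $t_k$ be the latest of the $k$ heaviest positions that has been chosen fewer than $A$ times.

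At most $\lfloor(k-1)/A\rfloor$ positions have already been chosen $A$ times. At least $j_k$ positions are therefore available, so
$$t_k\ge j_k,\qquad w_{t_k}\ge w_k^* .$$

Set
$$\eta=\Big(A+\frac{A}{A-1}H_n\Big)^{-1},\qquad b_{t,j}=\eta\,\big|\{k:(t_k,j_k)=(t,j)\}\big|.$$
This is a schedule, since
$$\sum_jb_{t,j}\le A\eta\le1-\eta\sum_k\frac1{j_k}\le s_t .$$
By Lemma 3 and (14), it earns at least $\eta\sum_kw_k^*M_{j_k}/j_k\ge\eta\,\mathrm{OPT}$. Our choice of $A$ gives $1/\eta\le H_n+2\sqrt{H_n}+2$.

For $w_t=1/t$, every record schedule has $\sum_tb_tw_t=1-s_{n+1}\le1$. So $V\le1$, and Theorem 1 gives $\rho\le1/H_n$. Matching the first arrival along its best edge earns $M_1$, which is at least $\mathrm{OPT}/H_n$ by (14). ∎

### A.8 Proof of Theorem 9: A given number of phases

Write $\theta=\theta_S$, $\alpha_j=\theta_{S-j}$ and $\sigma_j=\theta/\alpha_j$. Then
$$\sigma_0=1,\qquad\sigma_j=\sigma_{j-1}e^{-\alpha_j},\qquad\sigma_j\ge\theta .$$

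**Lower bound.** Since $\theta_S$ decreases with $S$, we may assume exactly $S$ phases, with endpoints $0=T_0<\dots<T_S=n$. Define
$$\beta(u)=\sigma_jT_j/u\qquad\text{for }\max(T_{j-1},e^{-\alpha_j}T_j)<u\le T_j,$$
and let $\beta=0$ elsewhere. For such $u$, the integral of $\beta(x)/x$ over $(T_{j-1},u]$ is at most $\sigma_{j-1}-\beta(u)$. Induction over the phases proves (9).

If $e^{-\alpha_j}T_j\ge T_{j-1}$, the integral of $\beta$ over phase $j$ is $\sigma_j\alpha_jT_j=\theta T_j$. Otherwise $\beta\ge\theta$ throughout the phase. In both cases the integral is at least $\theta(T_j-T_{j-1})$.

Hence $\sum_{t\le T}b_t\ge\theta T$ whenever $d_T>0$, and
$$\mathrm{ALG}\ge\sum_Td_T\sum_{t\le T}b_t\frac{M_t}t\ge\theta\sum_Td_TM_T\ge\theta\,\mathrm{OPT}.$$

**Upper bound.** Put $y_S=1$ and $y_{j-1}=y_je^{-\alpha_j}/(1-\alpha_{j-1})$ for $2\le j\le S$. Let phase $j$ end at $T_j=\ell^j$ and have weight $y_j/\ell^j$. These weights decrease for large $\ell$, and rescaling them to have $w_1=1$ does not change $V/B$.

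As $\ell\to\infty$, we have $B\to\sum_jy_j$. By (12), $v_{T_j}\to\zeta_j$, where $\zeta_S=0$ and
$$\zeta_{j-1}=\max_{0\le x\le1}x\big(y_j\ln(1/x)+\zeta_j\big).$$
Backward induction shows that, for $j\ge1$, we have $\zeta_j=y_j(1-\alpha_j)$ and the maximizer is $x=e^{-\alpha_j}$. Therefore
$$\sigma_{j-1}\zeta_{j-1}=\theta y_j+\sigma_j\zeta_j .$$
Summing gives $\zeta_0=\theta\sum_jy_j$. Thus $V/B\to\theta$, and Theorem 1 applies.

**Asymptotics.** We have $1/\theta_{j+1}\ge1/\theta_j+1$, so $\theta_j\le1/(j+1)$. The expansion
$$1/\theta_{j+1}=1/\theta_j+1+\theta_j/2+O(\theta_j^2)$$
first gives $1/\theta_j=j+O(\log(j+2))$. Substituting this back and summing gives the stated estimate. ∎

### A.9 Proof of Corollary 10: Geometric discounting

Truncating at time $n$ changes the expected reward of either player by at most $\mathbb E[Y]\sum_{t>n}w_t$. The truncated prophet earns at least $\mathbb E[Y]$. The infinite-horizon optimum is therefore the limit of the truncated optima, which Theorem 4 determines.

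In a truncated problem, either $v_1\le1$ and $V=1$, or the index $\kappa$ of Appendix A.3 satisfies $\kappa<B\le1/(1-\gamma)$. The sequence $t\gamma^{t-1}$ is nondecreasing on this range. So $tw_t\le\kappa w_\kappa<v_\kappa\le v_t$ for all $t\le\kappa$, and the optimal schedule has a single cutoff.

A cutoff $c\ge1$ has value $c\sum_{j=c}^{n-1}\gamma^j/j$. Letting $n\to\infty$ proves the formula.

With $\delta=-\ln\gamma$, comparison with an integral gives
$$E_1(c\delta)\le\sum_{j\ge c}\frac{\gamma^j}j\le E_1(c\delta)+\frac1c .$$
Since $(1-\gamma)/\delta\to1$, the limit follows. ∎
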